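# The Price of Capping Market Share without Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protocol that procures work would often like no supplier to perform more than a $1/m$ fraction of it. Such a cap looks unenforceable when identities are free. We show that it can be enforced in equilibrium, and we determine what this costs for a natural class of mechanisms. With more than $m$ suppliers, linear costs and complete information, we give a Sybil-proof contest whose pure Nash equilibrium allocations are exactly the cheapest allocations that respect the cap. It pays at most $R_m<1/\ln 2\approx 1.443$ times what the VCG auction pays with verified identities.

We prove a matching lower bound for *regular contests*, in which work is proportional to bids, a payment depends continuously on the bid and the total bid alone, and marginal pay diminishes. Among Sybil-proof regular contests with the same allocation guarantee, the explicit constant $R_m$ is optimal for every $m$. The limit $1/\ln 2$ remains optimal as $m\to\infty$ even if only the cap is required. The premium can be made arbitrarily small if payments may depend on the number of bids, suppliers know how many they are, and Sybil-proofness is required against at least $m$ competing bids. Under the same conditions (with $m=1$), the truthful $\alpha$-proportional mechanism of Garimidi, Neuder and Roughgarden becomes Sybil-proof for $\alpha>1$, with no change to its equilibrium allocation or payments.

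## 1 Introduction

The security assumptions of decentralized protocols are usually caps: no party should control half of the validators, or a third of the provers. With verified identities, such a cap is easy to impose. The protocol gives $1/m$ of the work to each of the $m$ cheapest suppliers and pays the next-lowest cost per unit. Without identities, the cheapest supplier submits all $m$ winning bids.

Garimidi, Neuder and Roughgarden [3] study three procurement mechanisms that avoid winner-take-all outcomes. One of them has a striking feature. In their paid-as-bid mechanism, no bidder's equilibrium share reaches $1-1/\alpha$, however large its cost advantage [3, Corollary 1]. That mechanism is not Sybil-proof, so the bound is a statement about identities. Their Sybil-proof mechanism, a Tullock contest, has no such bound, since one supplier takes almost everything when its rivals' costs are close to the budget. This contrast suggests a question.

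> *Can a Sybil-proof mechanism cap the share of every real supplier, whatever the costs? How much more must it pay than a protocol that can check identities?*

### 1.1 Summary of results

Throughout, $n>m$ agents have positive linear costs $c_1\le\dots\le c_n$, and the mechanism knows neither $n$ nor the costs. We study pure Nash equilibria (PNE). The payment benchmark is $c_{m+1}$, the total VCG payment under the cap with verified identities.

Section 3 introduces the *halving contest*. Each bid is one number, work is proportional to bids, and the marginal price falls as a power of the total bid. The contest is Sybil-proof, and its PNE allocations are exactly the cost-minimizing allocations subject to the cap (Theorem 1). Every PNE pays at most $R_m c_{m+1}$, where
$$R_m=\frac{m-1}{\eta},\qquad \eta>0\ \text{ solves }\ \Big(\frac{m}{m-1}\Big)^{\eta+1}=2+\frac1\eta. \tag{1}$$
For example, $R_2\approx1.35$, $R_3\approx1.39$ and $R_{10}\approx1.43$. We always have $R_m<1/\ln2$, and $R_m\to1/\ln 2$.

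Section 4 shows that this premium is unavoidable among regular contests, a class that contains all three mechanisms of [3] (for $\alpha>1$). No Sybil-proof regular contest with the same allocation guarantee has a smaller payment ratio. Even one that only enforces the cap has ratio at least $1/\ln2-o(1)$ as $m\to\infty$ (Theorem 2).

Section 5 lets payments depend on the number $N$ of bids. We multiply the payments of a truthful mechanism by $\rho^{-N}$. For a broad class of scale-invariant allocation rules, this deters Sybils whenever there are at least $m$ competing bids. It also costs nothing: agents who know $n$ inflate their bids by $\rho^n$, and the unique PNE has the original outcome (Theorem 3). This yields a cap with payment ratio $1+\varepsilon$ (Corollary 1). For both $\alpha$-proportional mechanisms of [3], with $\alpha>1$, the exact threshold for Sybil-proofness is $\rho=2^{1/\alpha}$ (Theorem 4). The drawback is that one negligible bid can cut everybody's pay, which cannot happen in a contest.

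### 1.2 Related Work

*Sybil-proof allocation.* False-name bidding was studied by Yokoo et al. [13]. Pan et al. [11] prove that the second-price auction is the only symmetric, non-wasteful, payment-normalized mechanism that is both truthful and Sybil-proof. They also give a Bayesian Sybil-proof lottery, which depends on the prior and imposes no cap. Our equilibrium bids depend on the market (in Section 5, only through $n$), so their impossibility theorem does not apply. Li et al. [7] determine which power contests with partial refunds are Sybil-proof, and they show that the Tullock contest is the least concentrated of these. The proof of Theorem 4 uses their method of merging bids into a single bid of equal weight, and it meets the same factor $2^{1/\alpha}$. Kwon et al. [5] give a negative result on decentralization without Sybil costs in a different, dynamic model.

*Proportional mechanisms.* Maheswaran and Başar [8] and Yang and Hajek [12] obtain efficient equilibria under proportional allocation by charging each bidder the integral of a common marginal price. We use their construction below the cap. Absent Sybils and caps, its prices can be made arbitrarily close to the market-clearing price [12]. Our contributions are the truncation at the cap, the price decay that makes the truncation Sybil-proof, and the matching lower bound.

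Contests whose prize varies with the total bid go back at least to Chung [1] and include pro-rata games [4]. The familiar markup calculation for such games already gives a crude cap. If all work is paid the unit price $P=W^{-(m-1)}$, where $W$ is the total bid, then an active agent's first-order condition is $P(1-mx_i)=c_i(1-x_i)$, so $x_i<1/m$. However, this allocation is not the cheapest one under the cap, and with $m+1$ equal costs the payment is $m$ times the benchmark.

*Shrinking rewards.* Mazorra and Della Penna [9] deter Sybils by shrinking a prize exponentially in the number of identities, and they show that the loss is necessary in their dominant-strategy setting. Lenzi's voting mechanism [6] has a scale parameter that is exponential in the number of participants. Section 5 takes this device from them. What we add is that, in scale-invariant procurement, it leaves the outcome unchanged and gives a unique PNE.

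## 2 Model

We follow [3]. One divisible unit of work must be assigned, and agent $i$ has unit cost $c_i>0$. Each agent submits a finite, possibly empty, multiset of positive bids. An anonymous mechanism gives each bid a share of the work and a payment. An agent's share $x_i$ and payment $p_i$ are the sums over its bids, and its utility is $p_i-c_ix_i$. In a PNE, no agent gains by switching to any other multiset.

**Definition 1 (Sybil-proof [3]).** A mechanism is *Sybil-proof* if, for every cost and every multiset of two or more bids, some single bid gives at least as much utility against every profile of competing bids.

Fix an integer $m\ge2$, and write $\theta=1/m$ and $q=1-\theta$. An allocation is *capped* if it assigns all the work and gives each agent at most $\theta$.

**Definition 2 (Enforcing the cap).** A mechanism *enforces the cap* if, for every $n>m$ and every cost vector, a PNE exists and every PNE allocation is capped. It is *cap-efficient* if, in addition, every PNE allocation minimizes $\sum_i c_ix_i$ among capped allocations.

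**Definition 3 (Payment ratio).** The *payment ratio* is the supremum of $\sum_ip_i/c_{m+1}$ over all $n>m$, all cost vectors and all PNE. Here $c_{m+1}$ is the $(m+1)$-st lowest cost.

**Definition 4 (Contest).** A *contest* gives a bid $w$ the share $w/W$ and the payment $p(w,W)$, where $W$ is the sum of all bids. The function $p$ is continuous on $0\le w<W$, and $p(0,W)=0$.

In a contest, splitting a bid has no effect on other agents. An agent whose rivals bid $y>0$ in total can obtain any share $x\in[0,1)$ with a single bid, and is then paid
$$M_y(x)=p\Big(\frac{xy}{1-x},\frac{y}{1-x}\Big).$$
We call $M_y$ its *menu*. Let $N_y(x)=\max_{t\le x}M_y(t)$. This function is jointly continuous in $(y,x)$ and nondecreasing in $x$, with $N_y(0)=0$.

**Definition 5 (Regular).** A contest is *regular* if every $N_y$ is concave.

Thus marginal pay diminishes up to the peak of the menu, and the menu may do anything below that peak afterwards. Regularity says that an agent's best-response share does not jump as its cost varies. The Tullock procurement contest with budget $B$ is regular, since its menu is $Bx-xy/(1-x)$. The two $\alpha$-proportional mechanisms of [3] with $\alpha>1$ become regular contests after the substitution $w=b^{-\alpha}$.

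## 3 The Halving Contest

The contest pays the marginal price $W^{-\eta}$ for each unit of a bid's work up to the cap, and nothing for further work. A second identity earns a second payment, but it also raises $W$ and so lowers the first payment. Equation (1) chooses the smallest $\eta$ at which this trade never helps.

Equation (1) has a unique root, because its left side increases without bound and its right side decreases from infinity. It is equivalent to $q^{\eta+1}=\eta/(2\eta+1)$. For large $m$, a newcomer who takes the share $\theta$ therefore roughly halves the price. Define
$$g_1(x)=\frac{(1-x)^{-\eta}-(1-x)}{\eta+1},\qquad g_2(x)=\frac{(1-x)^{-\eta}}{2\eta+1}.$$
Both functions are convex, $g_1(0)=0$, and (1) gives $g_1(\theta)=g_2(\theta)=q/\eta=\theta R_m$.

**Definition 6 (Halving contest).** Let $g_0$ equal $g_1$ on $[0,\theta]$ and $g_2$ on $[\theta,1)$. Let $g(x)=\min\{g_0(x),R_mx\}$ for $x<1$, and let $g(1)=R_m$. The *halving contest* pays
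$$p(w,W)=W^{-\eta}\,g(w/W).$$

By convexity, $g=g_1$ on $[0,\theta]$. The term $R_mx$ only keeps payments bounded as a share approaches one. The menu is $M_y(x)=y^{-\eta}(1-x)^\eta g(x)$, so
$$M_y(x)=y^{-\eta}\,\frac{1-(1-x)^{\eta+1}}{\eta+1}\ \ (x\le\theta),\qquad M_y(x)\le M_y(\theta)\ \ (x\ge\theta). \tag{2}$$
In particular, the contest is regular.

**Lemma 1.** If $a,b>0$ and $a+b\le1$, then $g(a+b)\ge g(a)+g(b)$.

*Proof.* The case $a+b=1$ follows from $g(x)\le R_mx$. A minimum of superadditive functions is superadditive, so it remains to treat $g_0$ with $a+b<1$. If $a+b\le\theta$, the claim follows from the convexity of $g_1$.

Suppose that $a+b>\theta$. Since $g_2$ is convex, $g_2(a+b)-g_2(a)$ is nondecreasing in $a$. We may therefore lower any argument that exceeds $\theta$ to $\theta$, and assume that $a,b\le\theta$. Put $s=a+b-\theta$. The convexity of $g_1$ gives $g_1(a)+g_1(b)\le g_1(\theta)+g_1(s)$. So it suffices to show that
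$$g_2(\theta+s)-g_2(\theta)\ge g_1(s)\qquad(0\le s<q).$$
Both sides vanish at $s=0$. Using $q^{\eta+1}=\eta/(2\eta+1)$, their derivatives satisfy
$$g_2'(\theta+s)=\Big(1-\frac sq\Big)^{-(\eta+1)}\ge(1-s)^{-(\eta+1)}\ge\frac{\eta(1-s)^{-(\eta+1)}+1}{\eta+1}=g_1'(s).\qquad\square$$

**Theorem 1.** The halving contest is Sybil-proof. For every $n>m$ and every cost vector, its PNE allocations are exactly the cost-minimizing capped allocations. Its payment ratio is $R_m$. Moreover, $R_m<1/\ln2$, and $R_m\to1/\ln2$ as $m\to\infty$.

*Proof.* Replacing several bids by their sum preserves $W$ and the agent's share. By Lemma 1, it does not lower the agent's payment. This proves Sybil-proofness.

In a PNE, at least two agents bid. Indeed, if nobody bids, then a small bid is profitable, and a sole bidding agent gains by scaling its bids down. So every agent $i$ faces some total $y>0$. By Lemma 1, its share must maximize $M_y(x)-c_ix$. By (2), this objective is strictly concave on $[0,\theta]$, and beyond $\theta$ it is smaller than at $\theta$.

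At a share $x\le\theta$, the slope of the menu (from the left at $\theta$) is
$$y^{-\eta}(1-x)^\eta=W^{-\eta}=:\lambda.$$
This is the same number for every agent. Hence all shares are best responses exactly when they are at most $\theta$ and
$$c_i<\lambda\ \Rightarrow\ x_i=\theta,\qquad c_i>\lambda\ \Rightarrow\ x_i=0. \tag{3}$$
A capped allocation minimizes cost exactly when (3) holds for some $\lambda>0$. So every PNE allocation is optimal. Conversely, given an optimal allocation and such a $\lambda$, the single bids $x_i\lambda^{-1/\eta}$ form a PNE. (Agents with $x_i=0$ do not bid.)

In any PNE we have $\lambda\le c_{m+1}$, since otherwise (3) would give the share $\theta$ to $m+1$ agents. As $g(x)\le R_mx$, the total payment is at most $R_m\lambda\le R_mc_{m+1}$. Equality holds when $m+1$ agents have equal costs and $m$ of them receive $\theta$ each. The claims about $1/\ln2$ are proved in Appendix A.1. $\square$

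When costs are distinct, the $m$ cheapest real agents therefore receive exactly $1/m$ each. An agent that is a million times cheaper than its rivals, and that has unlimited identities, still chooses to stop at the cap.

## 4 Lower Bounds for Regular Contests

**Theorem 2.** Consider a Sybil-proof regular contest with payment ratio $R$.

(a) If it is cap-efficient, then $R\ge R_m$.

(b) If it enforces the cap, then $R\ge L_m$, where $L_m$ depends only on $m$ and $L_m\to1/\ln2$.

We assume neither scale invariance nor smoothness. The idea is that Sybil-proofness forces prices to fall quickly in the total bid. An agent at the cap is then paid for its first units at the higher prices that would prevail if it bid less.

For the rest of the section, fix a Sybil-proof regular contest that enforces the cap and has $R<\infty$. For $W>0$ and $x\in[0,1)$, let $S(W,x)$ be the set of costs $c>0$ that are supergradients of $N_{(1-x)W}$ at $x$. At $x=0$, this means that $c$ is at least the right derivative. If $c\in S(W,x)$, then $M_{(1-x)W}$ and $N_{(1-x)W}$ agree at $x$, and $x$ is a best single-bid share for cost $c$. Sybil-proofness gives two facts.

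- **(E)** Suppose that $n>m$, $\sum_ix_i=1$, and $c_i\in S(W,x_i)$ for all $i$. Then the bids $x_iW$ form a PNE, in which agent $i$ is paid $N_{(1-x_i)W}(x_i)\ge c_ix_i$.
- **(S)** Against a total $y>0$, no multiset of bids is paid more than $\sup_xN_y(x)$. To see this, let the cost tend to zero in Definition 1.

Let $U=\{y>0:N_y\not\equiv0\}$, which is an open set. It is nonempty by (S), because an active agent in a capped PNE faces some $y>0$ and receives a positive payment.

**Lemma 2 (Completion).** Every $W_0\in U$ has a neighborhood and constants $\kappa,\epsilon>0$ such that the following hold for all $W$ in the neighborhood.

1. For $0<x\le\epsilon$, the set $S(W,x)$ contains a cost of at least $\kappa$.
2. Any list of pairs $(x_i,c_i)$ with $c_i\in S(W,x_i)$ and total share $X<1$ extends to a PNE with more than $m$ agents. The added agents are paid at least $\kappa(1-X)$ in total.

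*Proof.* Choose $x_0$ with $N_{W_0}(x_0)>0$. By concavity, the right derivative of $N_y$ at $x<x_0$ is at least $(N_y(x_0)-N_y(x))/(x_0-x)$. This quotient tends to $N_{W_0}(x_0)/x_0>0$ as $(y,x)\to(W_0,0)$, which proves the first claim. For the second, divide $1-X$ among more than $m$ agents with shares at most $\epsilon$ and costs as in the first claim, and apply (E). $\square$

Since the cap is enforced, Lemma 2 gives
$$S(W,x)=\emptyset\qquad\text{for }W\in U\text{ and }x>\theta. \tag{4}$$

Call $z\in(0,\theta]$ *firm* if the elements of $S(W,x)$ are bounded away from zero locally on $U\times(0,z)$. The value $z=1/(m+1)$ is firm. Indeed, let $0<x<1/(m+1)$ and $c\in S(W,x)$, and complete $m+1$ copies of $(x,c)$ to a PNE. Then $c_{m+1}\le c$, so $Rc\ge\kappa(1-(m+1)x)$.

**Lemma 3.** We have $U=(0,\beta)$ for some $\beta\le\infty$. If $z$ is firm and $y<q\beta$, then $N_y$ is strictly increasing on $[0,z]$ and constant on $[\theta,1)$.

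*Proof.* Let $z$ be firm, let $(a,\beta)$ be a component of $U$, and let $y\in(a,\beta)$. Let $\tau>0$ be the supremum of the $x$ for which $N_y$ is strictly increasing on $[0,x]$. We claim that
$$\tau\ge\min\{z,\,1-y/\beta\}. \tag{5}$$
If not, then $(y/(1-\tau),\tau)\in U\times(0,z)$. As $c\downarrow0$, a maximizer $x_c$ of $N_y(x)-cx$ tends to $\tau$, and $c\in S(y/(1-x_c),x_c)$. This contradicts firmness.

Suppose that $a>0$, and fix $x\in(0,z)$ with $a/(1-x)<\beta$. For $y$ slightly above $a$, (5) shows that the right derivative of $N_y$ at $x$ is positive. It therefore lies in $S(y/(1-x),x)$, and firmness bounds it away from zero as $y\downarrow a$. By concavity and continuity, $N_a(x)>0$. Then $a\in U$, which is a contradiction. So every component of $U$ starts at $0$, and $U=(0,\beta)$.

Now let $y<q\beta$. Strict increase on $[0,z]$ follows from (5). By (4), $N_y$ has slope zero just to the right of $\theta$, and so it is constant on $[\theta,1)$. $\square$

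*Proof of Theorem 2(a).* **A common marginal price.** Fix $W\in U$. By Lemma 2, choose a small $x_0\in(0,\theta)$ and a cost $\lambda(W)\in S(W,x_0)$ with $\lambda(W)\ge\kappa$. Let $0<x<\theta$ and $c\in S(W,x)$. The pairs $(x_0,\lambda(W))$ and $(x,c)$ extend to a PNE. In a cost-minimizing capped allocation, two agents with shares in $(0,\theta)$ must have equal costs. So $c=\lambda(W)$, and in particular $\theta$ is firm.

By Lemma 3, for $y<q\beta$ the function $N_y$ is differentiable on $(0,\theta)$, with $N_y'(x)=\lambda(y/(1-x))$. A differentiable concave function has a continuous derivative, so $\lambda$ is continuous on $U$. Define
$$H(y):=\sup_xN_y(x)=M_y(\theta)=\int_0^\theta\lambda\Big(\frac y{1-t}\Big)dt=y\int_y^{y/q}\frac{\lambda(s)}{s^2}\,ds. \tag{6}$$
This function is positive and continuously differentiable. From now on, take $y<q^2\beta$.

**The payment constraint.** Let $W=y/q$. By continuity, $\lambda(W)$ belongs to both $S(W,\theta)$ and $S(W,0)$. So $m+1$ agents of cost $\lambda(W)$ have a PNE in which $m$ of them receive $\theta$ each. Hence
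$$mH(y)\le R\,\lambda(y/q). \tag{7}$$

**The Sybil constraint.** Against the total $y$, submit two bids with shares $\theta$ and $\delta$, where $\delta>0$ is small. The total bid is then $W_\delta=y/(q-\delta)$. The first bid is paid $H(qW_\delta)$. By concavity, the second is paid at least $\delta\lambda(W_\delta)$. By (S),
$$H(qW_\delta)+\delta\lambda(W_\delta)\le H(y).$$
Subtracting $H(y)$, dividing by $\delta$ and letting $\delta\to0$ gives
$$-yH'(y)\ge q\,\lambda(y/q). \tag{8}$$

**Combining the constraints.** Let $\nu=(m-1)/R$, so that $m/R=\nu/q$. By (7) and (8), $-yH'(y)\ge\nu H(y)$. Thus $y^\nu H(y)$ is nonincreasing. For $t\in(0,\theta)$, applying (7) at $qy/(1-t)\le y$ gives
$$\lambda\Big(\frac y{1-t}\Big)\ge\frac\nu q\,H\Big(\frac{qy}{1-t}\Big)\ge\frac\nu q\Big(\frac{1-t}q\Big)^\nu H(y).$$
Integrating over $t$ and using (6), we obtain
$$1\ge\frac\nu{\nu+1}\big(q^{-(\nu+1)}-1\big),\qquad\text{that is,}\qquad q^{-(\nu+1)}\le2+\frac1\nu.$$
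Comparing with (1) shows that $\nu\le\eta$. Therefore $R\ge R_m$. $\square$

Part (b) has no common marginal price to work with. Its proof, in Appendix A.2, instead compares many agents near the cap with a few agents below it.

## 5 Discounted Mechanisms

We now let payments depend on the number of bids. In this section, bids $b_j$ are prices, so lower bids are more competitive. We also allow $m=1$.

**Definition 7 (Admissible rule).** An anonymous rule $x$ that divides the work among any $N>m$ bids is *admissible* if:

1. scaling all bids by a common factor leaves the shares unchanged;
2. each share is strictly decreasing in its own bid, and hence positive;
3. deleting a bid, when more than $m$ remain, lowers no remaining share;
4. the following payment of Myerson [10] is finite:
$$p_j(\mathbf b)=b_jx_j(\mathbf b)+\int_{b_j}^\infty x_j(t,\mathbf b_{-j})\,dt=\int_0^\infty\min\{x_j(\mathbf b),x_j(t,\mathbf b_{-j})\}\,dt.$$

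**Definition 8 (Discounted mechanism).** Given $N$ bids, the *$\rho$-discounted mechanism* allocates by $x$ and pays $\rho^{-N}p_j(\mathbf b)$. If $N\le m$, it uses $x_j=1/N$ and $p_j=b_j/N$.

In this section, Sybil-proofness is claimed only against profiles of at least $m$ competing bids, which is what every agent faces in equilibrium. This restriction alone does not escape Theorem 2. That proof uses only positive competing totals $y$, and in a contest any such total can be made up of $m$ bids.

**Theorem 3.** Let $x$ be admissible and let $\rho>2$. The discounted mechanism is Sybil-proof against at least $m$ competing bids. With $n>m$ agents, its unique PNE has each agent submit the single bid $\rho^nc_i$. The allocation is then $x(\mathbf c)$, and the payments are $p(\mathbf c)$.

*Proof.* Suppose that an agent submits $b_1\le\dots\le b_k$, with $k\ge2$, against a profile $B$ of at least $m$ bids. Write $p(b;B)$ for the undiscounted payment to a single bid $b$ against $B$.

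If the agent keeps only $b_1$, then its rivals' shares do not fall, so its own work does not increase. By property 3 and the second formula in property 4, each original bid $b_j$ has undiscounted payment at most $p(b_j;B)\le p(b_1;B)$. The original total payment is therefore at most
$$\rho^{-(|B|+k)}\,k\,p(b_1;B)<\rho^{-(|B|+1)}\,p(b_1;B),$$
because $k\le2^{k-1}<\rho^{k-1}$. So the single bid $b_1$ is strictly better.

Now consider a PNE with $N$ bids. An agent that does not bid could gain by bidding more than $\rho^{N+1}c_i$, because it would receive a positive share at a unit price above $c_i$. So everyone bids, and everyone faces at least $m$ competing bids. By the first part, everyone bids exactly once. Agent $i$'s utility is then
$$\rho^{-n}\big(p_i(\mathbf b)-\rho^nc_i\,x_i(\mathbf b)\big).$$
Up to a constant factor, this is the utility of an agent of cost $\rho^nc_i$ in the truthful mechanism. By Myerson's lemma and strict monotonicity, it is uniquely maximized at $b_i=\rho^nc_i$, where it is positive. These facts also show that this profile is a PNE. Finally, scale invariance gives $x(\rho^n\mathbf c)=x(\mathbf c)$ and $\rho^{-n}p(\rho^n\mathbf c)=p(\mathbf c)$. $\square$

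An agent needs to know only its own cost and $n$ in order to play this equilibrium. The mechanism needs to know neither.

**Corollary 1.** For every $m\ge2$ and $\varepsilon>0$, some discounted mechanism is Sybil-proof against at least $m$ competing bids, enforces the cap, and has payment ratio at most $1+\varepsilon$.

Appendix A.3 constructs the required admissible rule.

We next apply the discount to the $\alpha$-proportional allocation rule ($\alpha$-PAR) of [3], which is $x_j=b_j^{-\alpha}/\sum_\ell b_\ell^{-\alpha}$. We take $m=1$, and we consider both the Myerson payment and the paid-as-bid payment $b_jx_j$. We use one result from [3, Theorem 2]: if $\alpha>n/(n-1)$, then the undiscounted paid-as-bid game with single bids has a unique PNE.

**Theorem 4.** Let $\alpha>1$ and $\rho\ge1$. Under either payment rule, the $\rho$-discounted $\alpha$-PAR is Sybil-proof against every nonempty profile of competing bids if and only if $\rho\ge2^{1/\alpha}$.

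If $\rho>2^{1/\alpha}$ and $n\ge2$, then it has a unique PNE, provided that $\alpha>n/(n-1)$ in the paid-as-bid case. This PNE has the same allocation and payments as the truthful (respectively, paid-as-bid) equilibrium of the undiscounted mechanism with verified identities.

*Proof.* Let $W=\sum_\ell b_\ell^{-\alpha}$. Both undiscounted payments have the form
$$p_j=W^{-1/\alpha}\,x_j^{1-1/\alpha}\,\mu(x_j).$$
For paid-as-bid, $\mu\equiv1$. The Myerson payment is the integral, over $t\in(0,x_j)$, of the bid that would obtain the share $t$. That bid is $\big((1-t)/(t(1-x_j)W)\big)^{1/\alpha}$, so
$$\mu(x)=\int_0^1\Big(\frac{1-xs}{(1-x)s}\Big)^{1/\alpha}ds.$$
In both cases, $\mu$ is positive, continuous and nondecreasing on $[0,1)$.

Replace $k\ge2$ bids by the single bid $(\sum_jb_j^{-\alpha})^{-1/\alpha}$. This preserves $W$ and the agent's total share $X$. By concavity,
$$\sum_jx_j^{1-1/\alpha}\mu(x_j)\le k^{1/\alpha}X^{1-1/\alpha}\mu(X).$$
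Merging also multiplies the discount factor by $\rho^{k-1}$. Since $k\le2^{k-1}$, merging is weakly better when $\rho\ge2^{1/\alpha}$, and strictly better when $\rho>2^{1/\alpha}$.

Suppose instead that $\rho<2^{1/\alpha}$, and fix one competing bid. An agent of cost $c$ has a best single bid, and this bid is at least $\rho^2c$. So its share $X$ tends to zero as $c\to\infty$. Splitting it into two equal bids with the same total share multiplies the payment by $2^{1/\alpha}\rho^{-1}\mu(X/2)/\mu(X)$. This exceeds one for large $c$, so the pair beats every single bid.

Finally, let $\rho>2^{1/\alpha}$. As in Theorem 3, every agent submits exactly one bid in any PNE. The PNE are then exactly those of the undiscounted single-bid game with costs $\rho^n\mathbf c$, in which every agent has positive utility. That game has a unique PNE, and scale invariance gives the stated outcome. $\square$

## 6 Conclusion

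A hard cap on each real supplier's equilibrium share does not require identities. Among regular contests, Sybil-proofness costs nothing in allocative efficiency and exactly the factor $R_m<1/\ln2$ in worst-case payments. Counting bids removes almost all of that premium, but it lets a negligible bid divide every payment by $\rho$.

*Model extensions.* Our guarantees concern pure equilibria. The halving contest relies on complete information, and the discounted mechanisms rely on agents knowing $n$. Neither the halving contest nor the discounted $\alpha$-PARs are ex-post safe in the sense of [3], since enough unexpected bidding pushes the price below any cost. We do not know the optimal payment ratio for contests that are not regular, nor the optimal ratio for a fixed $m$ when cap-efficiency is dropped. Best-response dynamics converge in some settings for Tullock contests [2]. It would be useful to know whether natural dynamics also reach the equilibria of the halving contest.

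## References

1. Chung, T.-Y.: Rent-seeking contest when the prize increases with aggregate efforts. Public Choice 87 (1996)
2. Ghosh, A., Goldberg, P.W.: Best-response dynamics in lottery contests. ACM EC (2023)
3. Garimidi, P., Neuder, M., Roughgarden, T.: Beyond winner-take-all procurement auctions. arXiv:2603.27779 (2026)
4. Johnson, N.A.G., Diamandis, T., Evans, A., de Valence, H., Angeris, G.: Concave pro-rata games. Financial Cryptography Workshops (2023)
5. Kwon, Y., Liu, J., Kim, M., Song, D., Kim, Y.: Impossibility of full decentralization in permissionless blockchains. ACM AFT (2019)
6. Lenzi, J.: An efficient and Sybil attack resistant voting mechanism. arXiv:2407.01844 (2024)
7. Li, Y., Wang, Z., Cartlidge, J.: Sybil-proof allocation mechanisms for block-production rights: participation, concentration, and MEV capture. arXiv:2612.21054 (2026)
8. Maheswaran, R., Başar, T.: Efficient signal proportional allocation (ESPA) mechanisms: decentralized social welfare maximization for divisible resources. IEEE Journal on Selected Areas in Communications 24(5) (2006)
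9. Mazorra, B., Della Penna, N.: The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813 (2023)
10. Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1) (1981)
11. Pan, M., Mazorra, B., Schlegel, C., Mamageishvili, A.: On Sybil-proof mechanisms. arXiv:2407.14485 (2024)
12. Yang, S., Hajek, B.: Revenue and stability of a mechanism for efficient allocation of a divisible good. Manuscript (2006)
13. Yokoo, M., Sakurai, Y., Matsubara, S.: The effect of false-name bids in combinatorial auctions: new fraud in Internet auctions. Games and Economic Behavior 46(1) (2004)

## A Supplementary Material

### A.1 Section 3 Proofs

**Lemma 4.** We have $R_m<1/\ln2$ for every $m\ge2$, and $R_m\to1/\ln2$.

*Proof.* By (1),
$$\frac1{R_m}=\eta\Big[\Big(2+\frac1\eta\Big)^{1/(\eta+1)}-1\Big].$$
Put $a=\ln2$ and $z=a/\eta$. The inequality $1/R_m>a$ is equivalent to
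$$\frac az\ln(1+z)<\ln\frac{2+z/a}{1+z}.$$
The trapezoid bound for $\int_1^{1+z}dt/t$ shows that the left side is at most $a(1+z/2)/(1+z)$. By the concavity of the logarithm, the right side is at least $(a+z\ln(1/a))/(1+z)$. The latter is strictly larger, because $1/a>\sqrt2$.

It follows that $\eta>(m-1)\ln2$, which tends to infinity. The displayed expression for $1/R_m$ then tends to $\ln2$. $\square$

### A.2 Section 4 Proofs

*Proof of Theorem 2(b).* Let $m\ge3$ and $\bar x=1/(m+2)$, and put $K(y)=N_y(\bar x)$. Since $1/(m+1)$ is firm, Lemma 3 shows that for all small $y$:

- $N_y$ has positive slope on $(0,\bar x]$, so $K(y)=M_y(\bar x)>0$;
- by concavity, $\sup_xN_y(x)=N_y(\theta)\le\frac{m+2}mK(y)$.

**The Sybil constraint.** Let $r=1+1/m$. If two bids of share $\bar x$ are submitted against $y$, then each of them faces the total $ry$. By (S),
$$2K(ry)\le\frac{m+2}m\,K(y).$$
Define $\nu>0$ by $r^\nu=2m/(m+2)$, and let $F(y)=y^\nu K(y)$. Then $F(y)\ge F(ry)$ for all small $y$. So, for a small enough $y_0$, the continuous function $F$ attains its minimum over $(0,y_0]$ at some $y^*\in[y_0/r,y_0]$. Hence
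$$K(y)\ge(y^*/y)^\nu K(y^*)\qquad\text{for all }y\le y^*. \tag{9}$$

**An agent near the cap.** Let $k=\lfloor\sqrt m\rfloor$ and $t_0=k\bar x/(k+1)$, and fix $t\in(0,t_0)$. Let $W=y^*/(1-t)$, and let $c(t)>0$ be the right derivative of $N_{y^*}$ at $t$. Then $c(t)\in S(W,t)$. We claim that some $x\in[\bar x,\theta]$ has a cost $c'\in S(W,x)$ with $c'\le c(t)$.

Let $D^-(x)$ and $D^+(x)$ be the left and right derivatives of $N_{(1-x)W}$ at $x$. By concavity, $D^-$ is an infimum of continuous difference quotients and $D^+$ is a supremum of such quotients. So $D^-$ is upper semicontinuous and $D^+$ is lower semicontinuous. Put $c'=\min\{c(t),D^-(\bar x)\}>0$.

The set $\{x\ge\bar x:D^-(x)\ge c'\}$ is nonempty and closed, and by (4) it lies in $[\bar x,\theta]$. Let $x$ be its maximum. To the right of $x$ we have $D^+\le D^-<c'$. Therefore $D^+(x)\le c'\le D^-(x)$, which proves the claim.

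**The payment constraint.** Take $m-k$ copies of $(x,c')$ and $k+1$ copies of $(t,c(t))$. Their total share is less than $(m-k)\theta+k\bar x<1$, so Lemma 2 extends them to a PNE. In this PNE, $c_{m+1}\le c(t)$ and all payments are nonnegative. By (9), each of the first $m-k$ agents is paid
$$N_{(1-x)W}(x)\ge K\big((1-x)W\big)\ge\Big(\frac{1-t}{1-\bar x}\Big)^\nu K(y^*).$$
Therefore
$$R\,c(t)\ge(m-k)\Big(\frac{1-t}{1-\bar x}\Big)^\nu K(y^*).$$
Now integrate over $t$, and use $\int_0^{t_0}c(t)\,dt=N_{y^*}(t_0)\le K(y^*)$. This gives
$$R\ge L_m:=(m-k)\int_0^{t_0}\Big(\frac{1-t}{1-\bar x}\Big)^\nu dt.$$
As $m\to\infty$, we have $k/m\to0$, $mt_0\to1$, $m\bar x\to1$ and $\nu/m\to\ln2$. Substituting $t=s/m$ and using bounded convergence,
$$L_m\to\int_0^12^{1-s}\,ds=\frac1{\ln2}.$$
For $m=2$, set $L_2=0$. $\square$

### A.3 Section 5 Proofs

*Proof of Corollary 1.* By Theorem 3, it suffices to give an admissible rule whose shares are at most $\theta$ and whose truthful payments total at most $(1+\varepsilon)c_{m+1}$.

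**The rule.** Fix $\alpha>1$. On more than $m$ bids, define the *soft cap*
$$x_j=\frac\theta{1+(b_j/\lambda)^{2\alpha}},$$
where $\lambda>0$ is the unique value at which the shares sum to one. Raising or deleting a bid strictly raises $\lambda$, and hence strictly raises all other shares. So the soft cap has properties 1–3 of Definition 7.

For $k>m$, let $x^{(k)}$ apply the soft cap to the $\min\{k,N\}$ lowest bids, with ties broken by a uniformly random priority order. Let $x$ be the expectation of $x^{(k)}$ when $k$ is drawn with probability $2^{m-k}$.

Fix $k$ and the priority order. A bid's share is nonincreasing in that bid, and it is strictly decreasing when $k\ge N$. Deleting a rival either leaves a selected bid's selected rivals unchanged, removes one of them, or replaces one of them by a weakly higher bid. In no case does its share fall. So $x$ has properties 1–3, and its shares are less than $\theta$.

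**The payments.** Fix $k$, the priority order and the profile $\mathbf c$, and let $d=c_{m+1}$. Suppose that agent $j$ bids $t$, is selected, and receives the share $s$. Its $m$ lowest rivals are also selected, and each of them bids at most $d$. Since $m\theta=1$, summing over these rivals gives
$$s\le\sum_\ell(\theta-x_\ell)\le(d/\lambda)^{2\alpha}.$$
We also have $s\le(\lambda/t)^{2\alpha}$. Multiplying the two bounds gives $s\le(d/t)^\alpha$. So if agent $j$'s truthful share is $x_j$, then its Myerson payment is at most
$$\int_0^\infty\min\{x_j,(d/t)^\alpha\}\,dt=\frac\alpha{\alpha-1}\,d\,x_j^{1-1/\alpha}.$$
At most $k$ shares are positive, so $\sum_jx_j^{1-1/\alpha}\le k^{1/\alpha}$. Myerson payments are linear in the allocation rule, and $\mathbb E[k]=m+2$. By Jensen's inequality, the total payment under $x$ is at most
$$\frac\alpha{\alpha-1}\,(m+2)^{1/\alpha}\,c_{m+1}.$$
This proves property 4. The factor does not depend on $n$, and it tends to one as $\alpha\to\infty$. $\square$
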